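# The concentration-compactness principle by hyperplane cuts

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** — We give a short proof of P. L. Lions' theorem that strict sub-additivity of the infimum is equivalent to the compactness, up to translations, of all minimizing sequences. The setting is his: a problem in $L^1(\mathbb R^N)$ with a nonnegative weak-$L^p$ kernel, $1<p<\infty$, and a strictly convex local energy growing faster than $t^{1+1/p}$. We cut by a hyperplane and integrate over its position. This gives tightness directly, with no discussion of vanishing or dichotomy. The same argument proves his theorems on the $L^1$ problem with a bounded continuous potential converging at infinity, and on the Choquard-Pekar problem in $\mathbb R^3$.

**RÉSUMÉ.** — Nous redémontrons les critères de compacité de P. L. Lions pour son problème dans $L^1$ à noyau positif et pour le problème de Choquard-Pekar. La tension des suites minimisantes, à translation près, s'obtient en coupant par un hyperplan et en intégrant sur sa position.

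*Key-words:* strict sub-additivity, minimizing sequences, hyperplane cuts, medians, Choquard-Pekar problem.

## INTRODUCTION

A minimizing sequence for a problem on $\mathbb R^N$ with prescribed mass may spread out, or break into pieces that drift apart. Let $I_\alpha$ be the infimum of the energy $\mathcal E$ at mass $\alpha$. For translation-invariant problems, the principle of P. L. Lions [8] says that all minimizing sequences of mass $\lambda$ are relatively compact up to translations exactly when

$$\text{(S.2)}\qquad \gamma(\alpha):=I_\alpha+I_{\lambda-\alpha}-I_\lambda>0\qquad\text{for all }\alpha\in\,]0,\lambda[ .$$

In [8] the general principle is heuristic. Its rigorous form is Theorem II.1 of that paper, on the energy

$$\mathcal E(u)=\int j(u)\,dx-\frac12\iint u(x)u(y)f(x-y)\,dx\,dy,\qquad u\ge0,$$

where $f\geq0$ is in weak $L^p$ and $j$ is strictly convex and grows faster than $t^{1+1/p}$. Our purpose is to prove that theorem in full by a simpler argument.

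The proofs we know locate a lump of mass and then separate it from the rest. Lions takes a limit of concentration functions and excludes vanishing and dichotomy by two different estimates. A second route, used in Sobolev spaces, finds a nonzero weak limit of translates (E. H. Lieb [7]) and splits it off the energy (H. Brezis and E. H. Lieb [1]); see M. Lewin [6]. For $f=1/|x|$, G. Rein [9] gave a direct proof from a non-vanishing lemma, scaling, and a decomposition into three regions.

There is no need to locate a lump. Cut $u$ along the hyperplane $x_i=t$, and let $m(t)$ be the mass on the left. Each half has at least the least energy allowed by its mass, so for even $f$

$$\gamma(m(t))\le\mathcal E(u)-I_\lambda+\iint_{x_i<t\le y_i}u(x)u(y)f(x-y)\,dx\,dy .$$

The values of $t$ that separate two given points $x,y$ fill an interval of length at most $|x-y|$. For $f=1/|x|$, the last term therefore has integral at most $\lambda^2$ in $t$; a general $f$ only has to be truncated first. Under (S.2), it follows that for an almost minimizer $m$ climbs from $\varepsilon$ to $\lambda-\varepsilon$ within a bounded distance. This is tightness.

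This computation replaces the concentration-compactness lemma, the non-vanishing estimate and the asymptotic splitting of the energy. It extracts no subsequence, leaves no remainder between the two pieces, and does not use the sign of $I_\lambda$. The translations are explicit: they are the medians of the coordinates.

The device of integrating over cutting hyperplanes is borrowed from R. L. Frank, R. Killip and P. T. Nam [3], who used it to prove *nonexistence* of minimizers for a repulsive interaction. Its smooth version appears in Frank, Nam and H. Van Den Bosch [4]. Related ideas are Rein's single spherical cut for radial densities [9, Lemma 6], and the coordinatewise bound on the support of minimizers of J. A. Cañizo, J. A. Carrillo and F. S. Patacchini [2]. Centering at medians is classical in probability. What we add is that, for almost minimizers, the averaged cut turns (S.2) directly into tightness. The a priori bounds, the passage to the limit and the necessity of (S.2) follow [8] in substance, and are proved here in full.

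Section I contains an elementary lemma on medians. Section II proves the main theorem and its version with a potential. Section III treats the Choquard-Pekar problem. These are Theorems II.1, II.3 and III.1 of [8]; the further variants in that paper are not discussed. Only textbook analysis is used.

## I. THE CUTTING PRINCIPLE

### I.1. Notation.

A sequence of nonnegative functions in $L^1(\mathbb R^N)$ is *tight* if, for every $\varepsilon>0$, there is a ball outside which each of them has mass at most $\varepsilon$.

Fix a nonincreasing function $\chi$ on $\mathbb R$, equal to $1$ on $]-\infty,0[$ and to $0$ on $[1,\infty[$. In section II it is simply the indicator of $]-\infty,0[$. Given $\rho_n\ge0$ with $\int\rho_n=\lambda>0$, set

$$m_{n,i}(t)=\int\chi(x_i-t)\rho_n(x)\,dx,\qquad 1\le i\le N .$$

This function is continuous and nondecreasing, with limits $0$ and $\lambda$. A *median* of $\rho_n$ is a point $z_n\in\mathbb R^N$ with $m_{n,i}(z_{n,i})=\lambda/2$ for all $i$.

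### I.2. The median lemma.

**LEMMA I.1.** — *Let $\gamma:[0,\lambda]\to[0,\infty[$ be continuous and positive on $]0,\lambda[$. Suppose that for each $\delta>0$ there are $C_\delta$ and $n_\delta$ such that*

$$\int_a^b\gamma(m_{n,i}(t))\,dt\le\delta(b-a)+C_\delta\qquad\text{for all }a<b,\ 1\le i\le N,\ n\ge n_\delta. \tag{1}$$

*Then $\rho_n(\cdot+z_n)$ is tight.*

*Proof.* — Let $0<\varepsilon<\lambda/2$, and let $2\delta$ be the minimum of $\gamma$ on $[\varepsilon,\lambda-\varepsilon]$. For $n\ge n_\delta$ and each $i$, choose $a,b$ with $m_{n,i}(a)=\varepsilon$ and $m_{n,i}(b)=\lambda-\varepsilon$. Then $a<z_{n,i}<b$, and (1) gives $b-a\le C_\delta/\delta$.

Each of the half-spaces $x_i<a$ and $x_i>b+1$ carries mass at most $\varepsilon$. So $\rho_n$ has mass at most $2N\varepsilon$ outside $z_n+[-L,L]^N$, where $L=1+C_\delta/\delta$. Enlarging $L$ takes care of the finitely many $n<n_\delta$. ∎

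## II. THE PROBLEM IN $L^1$

### II.1. Assumptions and main result.

Let $N\ge1$, $\lambda>0$, $1<p<\infty$ and $q=1+1/p$. We assume

$$f\ge0,\qquad \sup_{s>0}\ s^p\operatorname{meas}\{x\in\mathbb R^N: f(x)>s\}<\infty, \tag{2}$$

$$j:[0,\infty[\,\to[0,\infty[\ \text{ is strictly convex},\qquad j(0)=0,\qquad \lim_{t\to\infty}j(t)t^{-q}=\infty. \tag{3}$$

The condition $j'(0)=0$ imposed in [8] will not be needed. Write

$$J(u)=\int j(u),\qquad D_k(u)=\iint u(x)u(y)k(x-y)\,dx\,dy,\qquad D=D_f,\qquad \mathcal E=J-\tfrac12D,$$

$$K_\alpha=\Big\{u\in L^1\cap L^q(\mathbb R^N):\ u\ge0,\ \int u=\alpha\Big\},\qquad I_\alpha=\inf_{K_\alpha}\mathcal E .$$

In particular $I_0=0$.

**THEOREM II.1.** — *Assume (2) and (3). Condition (S.2) is necessary and sufficient for all minimizing sequences of $I_\lambda$ to be relatively compact in $L^1$ up to translations.*

*If (S.2) holds and $(u_n)$ is a minimizing sequence with medians $z_n$, then $u_n(\cdot+z_n)$ is relatively compact in $L^1\cap L^q$, and $j(u_n(\cdot+z_n))$ is relatively compact in $L^1$. Every limit point of $u_n(\cdot+z_n)$ is a minimizer.*

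### II.2. Proof of Theorem II.1.

Replacing $f$ by its even part does not change $\mathcal E$, so we take $f$ even. We begin with three routine facts about nonnegative functions of mass at most $\lambda$.

**(a) Bounds.** Let $r=(p+1)/2$, so that $1<r<p$ and $2/q+1/r=2$. For $k\ge0$ and $s>0$, the bound $k\le s+(k-s)^+$ and Young's convolution inequality give

$$D_k(u)\le s\lambda^2+\|(k-s)^+\|_r\,\|u\|_q^2 . \tag{4}$$

By (2), $\|(f-s)^+\|_r^r\le C\int_s^\infty t^{r-1-p}dt=C's^{r-p}$. Taking $k=f$ and $s=\|u\|_q^q$, and using $p/r=2/q$, we get $D(u)\le C\|u\|_q^q$. By (3), for every $\varepsilon>0$,

$$t^q\le\varepsilon j(t)+C_\varepsilon t\qquad(t\ge0). \tag{5}$$

Hence $\mathcal E\ge\frac12J-C$, and an upper bound on $\mathcal E(u)$ bounds $J(u)$, $\|u\|_q$ and $D(u)$. Testing with an indicator function, we also see that $-C\le I_\alpha\le\lambda j(1)$ for $\alpha\le\lambda$.

**(b) Truncating the kernel.** Let $f_R=\min(f,R)\,1_{\{|x|\le R\}}$. For each $s>0$, dominated convergence gives $\|(f-f_R-s)^+\|_r\to0$ as $R\to\infty$. So by (4), $D_{f-f_R}(u)\to0$ uniformly for $u$ bounded in $L^q$.

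**(c) Adjusting the mass.** Let $\alpha,\beta\in\,]0,\lambda]$ and $u\in K_\alpha$. Take $v=0$ if $\beta\le\alpha$, and otherwise let $v$ be the indicator of a ball of volume $2\lambda$. Then $\tilde u=(1-\theta)u+\theta v$ lies in $K_\beta$ for some $\theta\in[0,1]$ with $\theta\le|\beta-\alpha|/\alpha$. Since $J$ is convex and $D(\tilde u)\ge(1-2\theta)D(u)$,

$$\mathcal E(\tilde u)\le\mathcal E(u)+\theta\big(D(u)+2\lambda j(1)\big),\qquad\|\tilde u-u\|_1\le3\lambda\theta .$$

With (a) this gives $I_\beta\le I_\alpha+C|\beta-\alpha|/\alpha$. Thus $\gamma$ is continuous on $]0,\lambda[$.

*Step 1: (S.2) implies tightness.*

Let $(u_n)$ be a minimizing sequence and let $\delta>0$. By (a) and (b), there is $R$ such that, for all large $n$,

$$\mathcal E(u_n)-I_\lambda+D_{f-f_R}(u_n)\le\delta .$$

Since $j(0)=0$, we have the identity

$$\mathcal E(u_n1_{\{x_i<t\}})+\mathcal E(u_n1_{\{x_i\ge t\}})=\mathcal E(u_n)+\iint_{x_i<t\le y_i}u_n(x)u_n(y)f(x-y)\,dx\,dy . \tag{6}$$

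The two pieces have masses $m_{n,i}(t)=\int_{x_i<t}u_n$ and $\lambda-m_{n,i}(t)$. Therefore

$$\gamma(m_{n,i}(t))\le\delta+\iint_{x_i<t\le y_i}u_n(x)u_n(y)f_R(x-y)\,dx\,dy .$$

Integrate in $t$. As $(y_i-x_i)^+f_R(x-y)\le R^2$, we obtain

$$\int_a^b\gamma(m_{n,i}(t))\,dt\le\delta(b-a)+R^2\lambda^2 .$$

By Lemma I.1, $u_n(\cdot+z_n)$ is tight.

*Step 2: Tight minimizing sequences are compact.*

We use Scheffé's lemma: if $g_n\ge0$, $g_n\to g$ a.e. and $\int g_n\to\int g<\infty$, then $g_n\to g$ in $L^1$.

Let $(u_n)$ be any tight minimizing sequence. By (a), a subsequence converges weakly in $L^q$ to some $u$, and $u\in K_\lambda$ by tightness. Then $f_R*u_n\to f_R*u$ pointwise. All these functions are bounded by $R\lambda$ and have integral $\lambda\int f_R$, so the convergence holds in $L^1$, hence in $L^{q'}$. Thus $D_{f_R}(u_n)\to D_{f_R}(u)$, and (b) gives $D(u_n)\to D(u)$. Consequently

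$$J(u_n)\to\ell:=I_\lambda+\tfrac12D(u)\le J(u).$$

We finish with a standard strict convexity argument (compare A. Visintin [10]). Let $j'$ be the right derivative of $j$, and set

$$h_n=j(u_n)-j(u)-j'(u)(u_n-u)\ge0,\qquad A_k=\{x:\ |x|\le k,\ u(x)\le k\}.$$

The function $j'(u)1_{A_l}$ lies in $L^{q'}$. So for $k\le l$, weak convergence gives

$$0\le\limsup_n\int_{A_k}h_n\le\limsup_n\int_{A_l}h_n\le\ell-\int_{A_l}j(u).$$

As $l\to\infty$, the right side tends to $\ell-J(u)\le0$. Hence $J(u)=\ell$, so $u$ is a minimizer, and $h_n\to0$ in every $L^1(A_k)$.

Along a further subsequence $h_n\to0$ a.e. For fixed $t$, the convex function $s\mapsto j(s)-j(t)-j'(t)(s-t)$ vanishes at $t$ and is positive elsewhere. Therefore $u_n\to u$ a.e. By Scheffé's lemma, $u_n\to u$ and $j(u_n)\to j(u)$ in $L^1$. Finally, $j$ is nondecreasing, so (5) gives, for every $\varepsilon>0$,

$$\|u_n-u\|_q^q\le\varepsilon\big(J(u_n)+J(u)\big)+C_\varepsilon\|u_n-u\|_1 .$$

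Thus $u_n\to u$ in $L^q$.

Step 2 applies to every subsequence of the translated sequence of Step 1. This proves all the assertions made under (S.2).

*Step 3: (S.2) is necessary.*

Suppose $I_\alpha+I_{\lambda-\alpha}\le I_\lambda$ for some $\alpha\in\,]0,\lambda[$. Restrict minimizing sequences of $I_\alpha$ and $I_{\lambda-\alpha}$ to large balls. By monotone convergence we obtain compactly supported $v_n,w_n$ whose masses tend to $\alpha,\lambda-\alpha$ from below and whose energies tend to $I_\alpha,I_{\lambda-\alpha}$.

Translate $w_n$ so that the two supports are more than $2n$ apart. Since $f\ge0$,

$$\mathcal E(v_n+w_n)\le\mathcal E(v_n)+\mathcal E(w_n)\le I_\lambda+o(1).$$

By (a) and (c), there is a minimizing sequence $u_n\in K_\lambda$ with $\|u_n-v_n-w_n\|_1\to0$. The mass of $u_n$ in any ball of radius $n$ is at most $\max(\alpha,\lambda-\alpha)+o(1)$. So no subsequence of translates converges in $L^1$. ∎

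### II.3. Problems with a potential.

Let $V$ be bounded and continuous on $\mathbb R^N$, with a limit $V_\infty$ at infinity. Set

$$\mathcal E^V(u)=\mathcal E(u)+\int Vu,\qquad I^V_\alpha=\inf_{K_\alpha}\mathcal E^V,\qquad I_\alpha^\infty=I_\alpha+\alpha V_\infty .$$

**THEOREM II.2** ([8, Theorem II.3]). — *Assume (2) and (3), and let $V$ be as above. All minimizing sequences of $I^V_\lambda$ are relatively compact in $L^1$ if and only if*

$$\text{(S.1)}\qquad I^V_\lambda<I^V_\alpha+I^\infty_{\lambda-\alpha}\qquad\text{for all }\alpha\in[0,\lambda[ .$$

*In that case each minimizing sequence $(u_n)$ is relatively compact in $L^1\cap L^q$, $j(u_n)$ is relatively compact in $L^1$, and the infimum is attained.*

*Proof.* — Subtracting a constant from $V$, we may assume $V_\infty=0$. The new term is linear and continuous on $L^1$. So the bounds in (a), the mass adjustment (c) and the identity (6) carry over to $\mathcal E^V$, with other constants.

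Assume (S.1). Translating test functions to infinity gives $I^V_\alpha\le I_\alpha$, so $I^V$ satisfies (S.2). By Step 1, $u_n(\cdot+z_n)$ is tight. If $|z_n|\to\infty$ along a subsequence, then $\int Vu_n\to0$ along it. This gives $I^V_\lambda\ge I_\lambda$, contrary to (S.1) at $\alpha=0$. So $(u_n)$ itself is tight. Weak convergence to $u$ in $L^q$ then implies $\int Vu_n\to\int Vu$, and Step 2 applies with $\ell=I_\lambda^V+\frac12D(u)-\int Vu$.

If (S.1) fails at $\alpha$, repeat Step 3 with $v_n$ taken from $I^V_\alpha$ (so $v_n=0$ if $\alpha=0$). Take $w_n$ from $I_{\lambda-\alpha}$ and place it in $\{|x|>n\}$, away from $v_n$. The resulting minimizing sequence has mass at least $\lambda-\alpha-o(1)$ in $\{|x|>n\}$, so it is not relatively compact. ∎

## III. THE CHOQUARD-PEKAR PROBLEM

### III.1. Statement of the result.

In this section $N=3$, $f=1/|x|$, $\lambda>0$, and

$$V\in L^{p_1}(\mathbb R^3)+L^{p_2}(\mathbb R^3),\qquad \tfrac32\le p_1,p_2<\infty . \tag{7}$$

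We now put

$$\mathcal E(u)=\frac12\int\big(|\nabla u|^2+Vu^2\big)-\frac14D(u^2),\qquad K_\alpha=\Big\{u\in H^1:\int u^2=\alpha\Big\},\qquad I_\alpha=\inf_{K_\alpha}\mathcal E .$$

We write $\mathcal E^\infty$ and $I^\infty_\alpha$ for the same objects with $V=0$.

**THEOREM III.1.** — *Assume (7).*

1) *If $V\equiv0$, all minimizing sequences are relatively compact in $H^1$ up to translations, and $I^\infty_\lambda$ is attained.*

2) *All minimizing sequences of $I_\lambda$ are relatively compact in $H^1$ if and only if $I_\lambda<I_\lambda^\infty$.*

3) *This inequality holds for every $\lambda$ when $V\le0$ and $V\not\equiv0$. It holds for large $\lambda$ when $V<0$ on a set of positive measure. When $V\ge0$ and $V\not\equiv0$, $I_\lambda$ is not attained.*

### III.2. Proof of Theorem III.1.

The Cauchy-Schwarz and Hardy inequalities give $\|u^2*f\|_\infty\le2\|u\|_2\|\nabla u\|_2$. By (7) and the Hölder and Sobolev inequalities, for each $\delta>0$ there is $W\in C_c(\mathbb R^3)$ with $\int|V-W|u^2\le\delta\|u\|_{H^1}^2$ for all $u$.

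It follows that $I_\alpha>-\infty$ and that minimizing sequences are bounded in $H^1$. It also follows that, for $(u_n)$ bounded in $H^1$,

$$u_n\to u\text{ in }L^2_{\rm loc}\ \Rightarrow\ \int Vu_n^2\to\int Vu^2,\qquad\quad u_n\to u\text{ in }L^2\ \Rightarrow\ D(u_n^2)\to D(u^2). \tag{8}$$

Translation to infinity gives $I_\alpha\le I^\infty_\alpha$. The dilation $\sigma^{3/2}u(\sigma x)$ with small $\sigma$ gives $I^\infty_\alpha<0$ for $\alpha>0$.

*Step 1: (S.2) holds.*

We argue as in [8]. The function

$$\frac{I_\alpha}{\alpha}=\inf_{u\in K_1}\Big\{\frac12\int\big(|\nabla u|^2+Vu^2\big)-\frac\alpha4D(u^2)\Big\}$$

is concave, hence continuous, on $]0,\infty[$. Along a minimizing sequence of $I_\alpha$ we have $\liminf D(u_n^2)>0$. Otherwise, since $2R\,D(u^2)\ge(\int_{|x|<R}u^2)^2$, a subsequence would tend to $0$ in $L^2_{\rm loc}$, and (8) would give $I_\alpha\ge0$. The formula above then shows that $I_\alpha/\alpha$ is strictly decreasing. So $\gamma$ is continuous and positive on $]0,\lambda[$.

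*Step 2: Tightness.*

Let $\varphi(\tau)=\frac\pi2\min(\tau^+,1)$, $c_t(x)=\cos\varphi(x_i-t)$ and $s_t(x)=\sin\varphi(x_i-t)$. Expanding the squares (the IMS localization formula) gives, in place of (6),

$$\mathcal E(c_tu)+\mathcal E(s_tu)=\mathcal E(u)+\frac12\int\varphi'(x_i-t)^2u^2\,dx+\frac12\iint\frac{(c_tu)^2(x)\,(s_tu)^2(y)}{|x-y|}\,dx\,dy .$$

The product $c_t(x)s_t(y)$ vanishes unless $x_i-1<t<y_i$, an interval of length at most $1+|x-y|$. Let $(u_n)$ be a minimizing sequence of $I_\lambda$, and take $\rho_n=u_n^2$ and $\chi=\cos^2\varphi$ in section I. Integration in $t$ yields

$$\int_a^b\gamma(m_{n,i}(t))\,dt\le(b-a)\big(\mathcal E(u_n)-I_\lambda\big)+\frac{\pi^2\lambda}8+\frac{D(u_n^2)+\lambda^2}2 .$$

By Lemma I.1, $u_n^2(\cdot+z_n)$ is tight.

*Step 3: Parts 1) and 2).*

If $V\equiv0$, replace $u_n$ by $u_n(\cdot+z_n)$. If $I_\lambda<I^\infty_\lambda$, then $(z_n)$ is bounded: otherwise a subsequence of $(u_n)$ tends to $0$ in $L^2_{\rm loc}$, and (8) gives $I_\lambda\ge I^\infty_\lambda$. In both cases $(u_n^2)$ is tight.

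By Rellich's theorem, any subsequence has a further subsequence converging in $L^2$, and weakly in $H^1$, to some $u\in K_\lambda$. By (8) and weak lower semicontinuity, $u$ is a minimizer and $\|\nabla u_n\|_2\to\|\nabla u\|_2$. So the convergence holds in $H^1$.

If $I_\lambda=I^\infty_\lambda$, translating a minimizer of $I^\infty_\lambda$ to infinity gives a minimizing sequence of $I_\lambda$ that is not relatively compact.

*Step 4: Part 3).*

Let $w$ minimize $I_1^\infty$. The map $u\mapsto\lambda^2u(\lambda\,\cdot)$ sends $K_1$ onto $K_\lambda$ and multiplies $\mathcal E^\infty$ by $\lambda^3$. Testing with $\lambda^2w(\lambda(\cdot-y))$ therefore gives

$$I_\lambda\le I^\infty_\lambda+\frac\lambda2V_\lambda(y),\qquad V_\lambda(y)=\int V(y+x/\lambda)\,w(x)^2\,dx .$$

So it suffices that $V_\lambda$ be negative somewhere. If $V\le0$ and $V\not\equiv0$, this follows from $\int V_\lambda=\int V\in[-\infty,0[$. If $V<0$ on a bounded set $A$ of positive measure, then $\int_AV_\lambda\to\int_AV<0$ as $\lambda\to\infty$, because $h\mapsto\int_AV(y+h)\,dy$ is bounded and continuous.

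Finally let $V\ge0$, and suppose that $u$ minimizes $I_\lambda$. Passing to $|u|$, we may take $u\ge0$. Since $I_\lambda\le I^\infty_\lambda$, we have $\int Vu^2=0$, and $u$ minimizes $I^\infty_\lambda$. Hence $-\Delta u=(u^2*f-\mu)u$ for some real $\mu$. For $\kappa>|\mu|^{1/2}$, the function $g=(-\Delta+\kappa^2)u\in L^2$ is nonnegative and nonzero. Thus

$$u=g*\frac{e^{-\kappa|x|}}{4\pi|x|}>0\quad\text{a.e.},$$

which forces $V\equiv0$. ∎
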